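\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\GapMAJ}{\mathsf{GapMAJ}}
\newcommand{\IC}{\mathsf{IC}}
\newcommand{\CC}{\mathsf{CC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\title{A Bounded-Round Gap-Majority Lemma\\ at Every Constant Error Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

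\begin{document}
\maketitle

\begin{abstract}
Sawettamalya and, concurrently, Wang proved the following for every balanced two-party function $f$. An $r$-round protocol with information cost $I$ and success probability $0.99$ for the gap-majority of $n$ independent copies of $f$ yields an $r$-round protocol for $f$ with information cost $I/n+O(1)$ and success probability $0.501$.

For balanced $f$ on finite domains, we extend this lemma to every nontrivial constant error rate, with information cost $I/n+2$, once $n$ is large in terms of the error and the gap constant. Advantage $\kappa$ over guessing becomes advantage $\Omega(\kappa^2)$, error $\varepsilon$ becomes error $O(1/\log(1/\varepsilon))$, and $0.501$ becomes $0.87$. Both asymptotic rates are optimal among bounds that hold for all $f$ and $r$. When $f$, its input distribution and $r$ are fixed, we also determine the limiting communication cost per copy exactly, at every nontrivial constant error rate.
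\end{abstract}

\section{Introduction}

A composition theorem relates the cost of $g\circ f^n$ to the cost of one copy of $f$. It has two quantitative parts: how the cost scales with $n$, and how the error for $g\circ f^n$ translates into an error for $f$. In two-party communication both parts have been studied closely when $g$ is the identity or XOR \cite{BR11,BBCR13,Yu22,SY25}. We study them for gap-majority. For $\gamma\ge0$, let
\[
\GapMAJ_{n,\gamma}(z_1,\dots,z_n):=\operatorname{sgn}\Big(\sum_i z_i\Big)
\quad\text{if }\Big|\sum_i z_i\Big|\ge\gamma\sqrt n\text{ and }\sum_i z_i\ne0 .
\]
On the remaining inputs both answers count as correct. The case $\gamma=0$ is majority.

Earlier work takes $\gamma=0.01$ and a protocol $\pi$ with success probability $0.99$. It produces a protocol $\eta$ for $f$ with success probability $0.501$ and the following information cost.
\begin{enumerate}
\item Sawettamalya and Yu \cite{SY26} obtain $\IC(\pi)/n+O(1)$ with extra rounds, and $\IC(\pi)/n+O(\log n)$ without them.
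\item Sawettamalya \cite{Saw26a} and Wang \cite{Wang26} obtain $\IC(\pi)/n+O(1)$ without extra rounds.
\end{enumerate}
These results settle the scaling but treat a single point of the error tradeoff. Their proofs use the correctness of $\pi$ only to bound the conditional variance of the sum of the $n$ values, which is lossy at both ends. Knowing the sign of the sum exactly still leaves variance about $(1-2/\pi)n$. An answer with a small advantage need not be correlated with the sum at all.

Our main result covers the whole range of constant errors. Let $\varphi$ be the standard Gaussian density and $Q(x)=\int_x^\infty\varphi$. A blind guess errs with probability $Q(\gamma)+o(1)$. Define
\[
\Lambda_\gamma(D):=D\cdot Q\left(\frac{\sqrt{1-D}+\gamma}{\sqrt D}\right),\qquad 0<D\le1 .
\]
This function increases continuously and strictly from $0$ to $Q(\gamma)$.

\begin{theorem}[Gap-majority lemma at every constant error rate]\label{thm:main}
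There is an absolute constant $c$ for which the following holds with $\xi_n=c\,n^{-1/26}$. Let $\cX,\cY$ be finite, and let $f:\cX\times\cY\to\{\pm1\}$ and $\mu$ satisfy $\E_\mu[f]=0$. Let $\gamma\ge0$ and $D\in(0,1]$. Suppose that an $r$-round protocol $\pi$ computes $\GapMAJ_{n,\gamma}\circ f^n$ over $\mu^n$ with error at most $\Lambda_\gamma(D)-\xi_n$. Then some $r$-round protocol $\eta$ computes $f$ over $\mu$ with error at most $D/2+\xi_n$ and
\[
\IC(\eta)\le\frac{\IC(\pi)}n+2 .
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Let $f,\mu$ be as above, let $\gamma\ge 0$ and $0<\varepsilon<Q(\gamma)$, and let $n\ge n_0(\gamma,\varepsilon)$. If the $r$-round protocol $\pi$ has error at most $\varepsilon$, there is an $r$-round protocol $\eta$ for $f$ with $\IC(\eta)\le\IC(\pi)/n+2$ and
\begin{enumerate}
\item success probability at least $\frac12+(1-o(1))\frac{\kappa^2}{2\varphi(\gamma)^2}$, as $\kappa:=Q(\gamma)-\varepsilon\to0$ with $\gamma$ fixed;
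\item error at most $(1+o(1))\frac{(1+\gamma)^2}{4\ln(1/\varepsilon)}$, as $\varepsilon\to0$ with $\gamma$ fixed;
\item success probability at least $0.87$ if $\gamma=\varepsilon=0.01$. For these parameters, success probability $0.68$ is attainable for every $n\ge1$.
\end{enumerate}
\end{corollary}

Item 3 implies the main theorem of \cite{Saw26a} on finite domains. Among bounds valid for all $f$ and $r$ with a constant additive loss, item 1 has the optimal leading constant. Item 2 is optimal up to the factor $(1+\gamma)^2$, so its leading constant is optimal for majority (Proposition~\ref{prop:tight}).

Some additive loss is necessary. If $f(x,y)=x-y$ on the support of $\mu$, then Alice can simply send the sum of her inputs \cite{SY26}. Our second result accounts for such savings exactly. Say that a protocol \emph{shares $f$ with distortion $D$} if at its end Alice holds a real number $a$ and Bob holds a real number $b$ with $\E[(f-a-b)^2]\le D$. Each number must be a function of its holder's input, the messages and the public randomness. Let $\cR_r(D)$ be the infimum of the information costs of $r$-round protocols that do this over $\mu$. For a standard Gaussian $G$, put
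\[
\cE_\gamma(D):=\E\,Q\left(\frac{\sqrt{1-D}\,|G|+\gamma}{\sqrt D}\right).
\]
This function also increases continuously and strictly from $0$ to $Q(\gamma)$.

\begin{theorem}[Exact communication rate]\label{thm:rate}
Fix $f,\mu$ as in Theorem~\ref{thm:main}, and fix $r$, $\gamma\ge0$ and $0<\varepsilon<Q(\gamma)$. Let $\CC_n$ be the least worst-case length of an $r$-round protocol that computes $\GapMAJ_{n,\gamma}\circ f^n$ over $\mu^n$ with error at most $\varepsilon$. Then
\[
\lim_{n\to\infty}\frac{\CC_n}{n}=\cR_r(D),\qquad\text{where }\cE_\gamma(D)=\varepsilon .
\]
\end{theorem}

For majority, Sheppard's formula gives $D=\sin^2(\pi\varepsilon)$. Write $\IC_r(f,\delta)$ for the $r$-round information complexity of $f$ over $\mu$ with error $\delta$. We will see that
\begin{equation}\label{eq:sandwich}
\IC_r(f,D/2)-2\le\cR_r(D)\le\IC_r(f,D/4).
\end{equation}
So majority with error $\varepsilon$ costs, per copy and up to two bits, the information needed to compute $f$ with error $\Theta(\varepsilon^2)$.

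\subsection{Related work and credit}

The closest works are \cite{SY26,Saw26a,Wang26}. Wang's variance theorem also handles real-valued functions and larger answer alphabets. Sawettamalya \cite{Saw26b} proves composition theorems for total symmetric functions, including majority, with worst-case error $1/3$.

We use the embedding of \cite{BBCR13}. Our Claim~\ref{clm:orth} is a variant of the variance direct sum of \cite{SY26}, and the telescoping in Claim~\ref{clm:slow} follows the martingale idea of \cite{Saw26a}. The main new step is a central limit theorem that holds in the presence of a protocol (Lemma~\ref{lem:gauss}), which we prove by Lindeberg's replacement method. It is related in spirit to the anti-concentration theorem of Chakrabarti and Regev for Gap-Hamming \cite{CR12}, and to the treatment of hard instances as noise in hardness amplification \cite{OD04}.

Theorem~\ref{thm:rate} combines Lemma~\ref{lem:gauss} with two known techniques. One is the compression of Braverman and Rao \cite{BR11}; see also \cite{Kas85,MI11}. The other is the change-of-measure converse of Tyagi and Watanabe \cite{TW20}; see \cite{HWS23} for interactive lossy coding. We prove the forms that we need.

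\section{Preliminaries}

\paragraph{Notation.} Inputs, messages and random strings range over finite sets. Information is measured in bits. For $(X,Y)\sim\mu^n$ we write
\[
Z_i:=f(X_i,Y_i),\qquad S:=\frac1{\sqrt n}\sum_{i=1}^nZ_i .
\]
The $Z_i$ are independent fair signs. The letters $G,G'$ denote standard Gaussians independent of everything else. Constants in $O(\cdot)$ are absolute, except in Section~\ref{sec:rate}.

\paragraph{Communication protocols with bounded rounds.} We use the model of \cite{SY26,Saw26a}. The number $r$ is odd, and Alice sends the first and last of the messages $M=(M_1,\dots,M_r)$, each from a prefix-free set. The players have public randomness $R$ and private coins. Bob then outputs $A\in\{\pm1\}$. We put $T:=(M,R)$. The law of $A$ given $(T,X,Y)$ depends only on $(T,Y)$.

\paragraph{Information cost.} We write $\IC(\pi):=I(M:X\mid YR)+I(M:Y\mid XR)$.

\paragraph{Views.} For a protocol over $\mu^n$, let
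\[
C_i:=(T,X_{<i},Y_{>i})\quad(1\le i\le n),\qquad W_i:=(T,X_{\le i},Y_{>i})\quad(0\le i\le n).
\]
At coordinate $i$, we think of $W_i=(C_i,X_i)$ as Alice's view and of $W_{i-1}=(C_i,Y_i)$ as Bob's.

\begin{proposition}[Rectangle property; cf.\ \cite{Yu22}]\label{prop:rect}
Given $C_i$, the variables $X_{>i},X_i,Y_i,Y_{<i}$ form a Markov chain in this order. In particular:
\begin{enumerate}
\item If $e$ is a function of $(W_{i-1},W_i)$, then $\E[e\mid TXY_{>i}]=\E[e\mid W_i]$ and $\E[e\mid TX_{<i}Y]=\E[e\mid W_{i-1}]$.
\item If $\phi$ is a function of $(T,X,Y_{>i})$ and $\psi$ is a function of $(T,X_{<i},Y)$, then
$\E[\phi\psi\mid W_{i-1}W_i]=\E[\phi\mid W_i]\,\E[\psi\mid W_{i-1}]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Given $T$, the probability of $(x,y)$ has the form $u(x)w(y)\prod_j\mu(x_j,y_j)$. Once $x_{<i}$ and $y_{>i}$ are fixed, this is a function of $x_{\ge i}$, times $\mu(x_i,y_i)$, times a function of $y_{\le i}$.
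\end{proof}

The next lemma turns shares into an answer with two bits.

\begin{lemma}\label{lem:round}
Let $\theta$ be uniform in $[0,1)$. There is a rule that outputs a sign from $\theta$, $b$ and $\lfloor a+\theta\rfloor\bmod4$ with the following property. For all real $a,b$ and all $z\in\{\pm1\}$, the output differs from $z$ with probability at most $(z-a-b)^2/2$.
\end{lemma}

\begin{proof}
Let $w=\lfloor a+\theta\rfloor-\theta+\frac12+b$, which is known modulo $4$. Output $+1$ exactly when $w\bmod4\in[0,2)$. The output equals $z$ if $|w-z|<1$. The difference $w-a-b$ is uniform in $(-\frac12,\frac12]$. So, with $u=|z-a-b|$, the error probability is at most $\max(0,u-\frac12)\le u^2/2$.
\end{proof}

Fixing the best $\theta$ and appending the two bits to Alice's last message proves the left inequality in \eqref{eq:sandwich}. For the right one, take $a=0$ and let $b$ be Bob's answer. We will also use two standard facts.

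\begin{fact}[Jackson's theorem]\label{fct:jackson}
For every integer $d\ge1$, a $2\pi$-periodic $L$-Lipschitz function is uniformly within $O(L/d)$ of a trigonometric polynomial of degree at most $d$.
\end{fact}

\begin{fact}\label{fct:cont}
If two laws of a pair $(X,W)$ with $X\in\cX$ are at total variation distance $\delta$, their values of $H(X\mid W)$ differ by at most $h_2(\delta)+\delta\log|\cX|$, where $h_2$ is binary entropy.
\end{fact}

\begin{proof}
Write the laws as $(1-\delta)\nu+\delta\nu_1$ and $(1-\delta)\nu+\delta\nu_2$. Revealing the mixture component lowers each conditional entropy by an amount in $[0,h_2(\delta)]$. The resulting entropies differ by at most $\delta\log|\cX|$.
\end{proof}

\section{Overview}

Fix a protocol $\pi$ over $\mu^n$. We split each $Z_i$ into a part that the players hold in additive shares and a residual that neither can predict.

\begin{definition}\label{def:res}
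A \emph{residual system} for $\pi$ specifies, for each $i\in[n]$, a real function $a_i$ of $W_i$, a real function $b_i$ of $W_{i-1}$, and an event $F_i$ determined by $(W_{i-1},W_i)$. The residuals $e_i:=(Z_i-a_i-b_i)\one_{F_i}$ must satisfy
\begin{equation}\label{eq:res}
\E[e_i\mid W_i]=\E[e_i\mid W_{i-1}]=0 .
\end{equation}
For such a system we write
\[
D_*:=\frac1n\sum_i\E[e_i^2],\qquad p_*:=\frac1n\sum_i\Pr[\neg F_i],\qquad U:=\frac1{\sqrt n}\sum_i(Z_i-e_i).
\]
\end{definition}

The proof has three steps. The first is that the residuals are orthogonal to one another and to the answer.

\begin{claim}\label{clm:orth}
Every residual system satisfies $\E[U^2]=1-D_*$ and $\E[AS]=\E[AU]$.
\end{claim}

\begin{proof}
By \eqref{eq:res} and Proposition~\ref{prop:rect}, $e_i$ is orthogonal to all functions of $(T,X,Y_{>i})$ and to all functions of $(T,X_{<i},Y)$. These include $\E[A\mid TXY]$, and $Z_j$ and $e_j$ for every $j\ne i$. Also $e_iZ_i=e_i(e_i+a_i+b_i)$, so $\E[e_iZ_i]=\E[e_i^2]$. Thus $e:=S-U$ satisfies $\E[Ae]=0$ and $\E[Se]=\E[e^2]=D_*$. Now use $\E[S^2]=1$.
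\end{proof}

The second and main step shows that, for a suitable system, the sum of the residuals can be replaced by fresh Gaussian noise. This barely changes the joint law of the sum and Bob's answer.

\begin{lemma}\label{lem:gauss}
Every protocol over $\mu^n$ has a residual system with $p_*=O(n^{-1/26})$, together with a function $V\ge0$ of $(T,X,Y)$ with $\E[V]=D_*$, such that $\widetilde S:=U+\sqrt V\,G$ satisfies
\[
\big|\Pr[A=\sigma,\ S\in\mathcal I]-\Pr[A=\sigma,\ \widetilde S\in\mathcal I]\big|=O(n^{-1/26})
\]
for every sign $\sigma$ and every interval $\mathcal I$, bounded or not. One may additionally require either one of the following: \textup{(a)} $V\le1$, or \textup{(b)} $V=\frac1n\sum_ie_i^2$.
\end{lemma}

The third step turns any residual system into a protocol for one copy.

\begin{lemma}\label{lem:extract}
Given a residual system for an $r$-round protocol $\pi$, there is an $r$-round protocol $\eta$ that computes $f$ over $\mu$ with error at most $D_*/2+p_*$ and $\IC(\eta)\le\IC(\pi)/n+2$.
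\end{lemma}

We prove these lemmas in Sections~\ref{sec:sum} and~\ref{sec:info}. First we deduce the main results.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the system of Lemma~\ref{lem:gauss}(a). By Lemma~\ref{lem:extract} it suffices to show $D_*\le D$, so assume $D_*>0$. On the event $V>0$, put $\Xi:=(|U|+\gamma)/\sqrt V$. The error of $\pi$ is at least $\Pr[AS<-\gamma]$. Up to $O(n^{-1/26})$, this equals
\[
\Pr[A\widetilde S<-\gamma]\ \ge\ \E[\one_{V>0}\,Q(\Xi)]\ \ge\ D_*\,\E'[Q(\Xi)].
\]
Here $\E'$ is expectation under the probability measure with density $V/D_*$, and we used $V\le1$. By Claim~\ref{clm:orth},
\[
\E'[\Xi]^2\le\E'[\Xi^2]\le\frac{\E[(|U|+\gamma)^2]}{D_*}\le\frac{(\sqrt{1-D_*}+\gamma)^2}{D_*}.
\]
Since $Q$ is convex and decreasing on $[0,\infty)$, Jensen's inequality shows that the error of $\pi$ is at least $\Lambda_\gamma(D_*)-O(n^{-1/26})$. For $c$ large enough we get $\Lambda_\gamma(D_*)\le\Lambda_\gamma(D)$, and hence $D_*\le D$.
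\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For large $n$, the three items follow from Theorem~\ref{thm:main} and the estimates
\[
\Lambda_\gamma(1-\delta)=Q(\gamma)-(1+o(1))\varphi(\gamma)\sqrt\delta,\qquad
\ln\frac1{\Lambda_\gamma(\delta)}=(1+o(1))\frac{(1+\gamma)^2}{2\delta}\qquad(\delta\to0),
\]
together with $\Lambda_{0.01}(0.255)>0.0106$.

Now let $\gamma=\varepsilon=0.01$ and let $n$ be arbitrary. Take $F_i$ to be the whole space, and choose $a_i,b_i$ to minimize $\E[(Z_i-a_i-b_i)^2]$. The normal equations are \eqref{eq:res}. We have $\E[S^4]\le3$, and $\E|S|\ge1/\sqrt2$ by the sharp Khintchine inequality \cite{Sza76}. If $AS<0$, then either $|S|<0.01$ or $\pi$ errs. H\"older's inequality therefore gives
\[
\sqrt{1-D_*}\ge\E[AU]=\E[AS]\ge\frac1{\sqrt2}-2\big(0.01+3^{1/4}\cdot0.01^{3/4}\big)>0.6 .
\]
So $D_*<0.64$, and Lemma~\ref{lem:extract} gives error at most $0.32$.
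\end{proof}

\section{Decomposition of the Sum}\label{sec:sum}

In this section we prove Lemma~\ref{lem:gauss}. We replace the residuals by Gaussians one at a time inside a characteristic function. The leading error at step $i$ has the form $\E[e_i\alpha\beta]$, where Alice knows $\alpha$ and Bob knows $\beta$. By \eqref{eq:res}, it would vanish if either factor were known to both players. Each player does know a close approximation to the other's factor. We therefore define $e_i$ only on the event that their estimates fall in the same cell of a fine grid.

\paragraph{Parameters.} Let $N:=\lfloor n^{1/26}\rfloor$ and $\rho:=N^{-7}$, so that $\sqrt n\ge N^{13}$. A \emph{test} is a pair $(\sigma,k)$ consisting of a sign and an integer with $|k|\le N^3$. There are $m=O(N^3)$ tests. For each test put
\[
\tau:=\frac k{N\sqrt n},\qquad g:=\Pr[A=\sigma\mid TY].
\]
Note that $|\tau|\le N^2/\sqrt n$. We will construct $e_i$ and $v_i\ge0$, both functions of $(W_{i-1},W_i)$, for $i=1,\dots,n$ in this order. For each test, define
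\begin{gather*}
\chi_j:=\exp(\ii\tau Z_j),\qquad \widetilde\chi_j:=\exp\big(\ii\tau(Z_j-e_j)-\tau^2v_j/2\big),\\
\alpha_i:=\E\Big[\prod_{j>i}\chi_j\Bigm|W_i\Big],\qquad
\beta_i:=\E\Big[g\prod_{j\le i}\widetilde\chi_j\Bigm|W_i\Big],\qquad
\bar\beta_i:=\E[\beta_{i-1}\mid W_i].
\end{gather*}
All of these have modulus at most $1$. The $\alpha_i$ do not depend on the construction. Both $\beta_{i-1}$ and $\bar\beta_i$ are determined by the steps before $i$, so the following definition is not circular.

\paragraph{Step $i$ of the construction.} Let Alice's point be the list of the pairs $(\alpha_i,\bar\beta_i)$ over all tests. Let Bob's point be the list of the pairs $(\alpha_{i-1},\beta_{i-1})$. These points lie in $\mathbb C^{2m}=\mathbb R^{4m}$ and are functions of $W_i$ and $W_{i-1}$, respectively. A randomly shifted cubic grid of side $\rho$ separates two points with probability at most their $\ell_1$ distance divided by $\rho$. Hence we can fix a shift for which the event $B_i$ that the two points share a cell satisfies
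\begin{equation}\label{eq:grid}
\Pr[\neg B_i]\le\frac{\sqrt2}\rho\sum_{\text{tests}}\E\big[|\alpha_i-\alpha_{i-1}|+|\bar\beta_i-\beta_{i-1}|\big].
\end{equation}
Let $L_i$ be the common cell on $B_i$, and let $L_i=\bot$ otherwise.

Next choose $a_i,b_i,F_i$, of the form in Definition~\ref{def:res} and with $F_i\subseteq B_i$, to minimize
\[
\E\big[(Z_i-a_i-b_i)^2\one_{F_i}\big]+N^2\Pr[B_i\setminus F_i].
\]
The minimum exists, since there are finitely many choices of $F_i$ and each leaves a least-squares problem. The normal equations are \eqref{eq:res}. Moreover,
\begin{equation}\label{eq:trunc}
|e_i|\le N\qquad\text{and}\qquad\Pr[B_i\setminus F_i]\le N^{-2}.
\end{equation}
Indeed, removing from $F_i$ an atom with $|e_i|>N$ would lower the objective, and the choice $a_i=b_i=0$, $F_i=B_i$ has objective at most $1$.

Finally, set $v_i:=\E[e_i^2\mid L_i]$ in case (a) and $v_i:=e_i^2$ in case (b). This ends step $i$. After the last step, put $V:=\frac1n\sum_iv_i$. In both cases $\E[V]=D_*$.

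\begin{claim}\label{clm:cell}
We have $\E[e_i\mid W_iL_i]=\E[e_i\mid W_{i-1}L_i]=0$ and $\E[e_iZ_i\mid L_i]=\E[e_i^2\mid L_i]\le1$.
\end{claim}

\begin{proof}
The residual vanishes when $L_i=\bot$. For a cell $\ell$, the product $e_i\one[L_i=\ell]$ equals $e_i$ times the indicator that Alice's point lies in $\ell$. That indicator is a function of $W_i$, so \eqref{eq:res} gives $\E[e_i\mid W_iL_i]=0$. The same argument applies to Bob. Since $e_iZ_i=e_i(e_i+a_i+b_i)$, it follows that $\E[e_i^2\mid L_i]=\E[e_iZ_i\mid L_i]\le\E[e_i^2\mid L_i]^{1/2}$.
\end{proof}

In particular $V\le1$ in case (a). In both cases $v_i\le N^2$ and $\E[(Z_i-e_i)^2]+\E[v_i]=1$. For a sequence $(\phi_i)_{i\in[n]}$ of random variables, write $\|\phi_i\|:=(\frac1n\sum_i\E|\phi_i|^2)^{1/2}$.

\begin{claim}\label{clm:slow}
For every test, both $\|\alpha_i-\alpha_{i-1}\|$ and $\|\bar\beta_i-\beta_{i-1}\|$ are at most $3N^2/\sqrt n$.
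\end{claim}

\begin{proof}
The product $\prod_{j>i}\chi_j$ is a function of $(T,X,Y_{>i})$, and $g\prod_{j<i}\widetilde\chi_j$ is a function of $(T,X_{<i},Y)$. Proposition~\ref{prop:rect} therefore gives
\[
\alpha_{i-1}=\E[\chi_i\alpha_i\mid W_{i-1}],\qquad\beta_i=\E[\widetilde\chi_i\beta_{i-1}\mid W_i].
\]
Conditional expectation is an orthogonal projection, so
\[
\E|\chi_i\alpha_i-\alpha_{i-1}|^2=\E|\alpha_i|^2-\E|\alpha_{i-1}|^2,\qquad
\E|\widetilde\chi_i\beta_{i-1}-\beta_i|^2\le\E|\beta_{i-1}|^2-\E|\beta_i|^2 .
\]
Summed over $i$, each right side telescopes to at most $1$. Also $|\chi_i-1|\le|\tau|$ and $|\widetilde\chi_i-1|\le|\tau|(|Z_i-e_i|+\sqrt{v_i})$, where we used $1-\exp(-x^2/2)\le|x|$. By the triangle inequality, both $\|\alpha_i-\alpha_{i-1}\|$ and $\|\beta_i-\beta_{i-1}\|$ are at most $n^{-1/2}+2|\tau|\le3N^2/\sqrt n$. Among all functions of $W_i$, the closest to $\beta_{i-1}$ is $\bar\beta_i$. So $\|\bar\beta_i-\beta_{i-1}\|\le\|\beta_i-\beta_{i-1}\|$.
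\end{proof}

Combining this with \eqref{eq:grid} and \eqref{eq:trunc} gives the required bound
\[
p_*=O\big(N^7\cdot N^3\cdot N^2/\sqrt n\big)+N^{-2}=O(1/N).
\]
We now carry out the replacement.

\begin{claim}\label{clm:char}
For every test, $\big|\E\big[\one_{A=\sigma}\big(\exp(\ii kS/N)-\exp(\ii k\widetilde S/N)\big)\big]\big|=O(N^{-3})$.
\end{claim}

\begin{proof}
The expectation equals $\E[g\prod_j\chi_j]-\E[g\prod_j\widetilde\chi_j]$. By telescoping and Proposition~\ref{prop:rect}, this is
\begin{equation}\label{eq:hybrid}
\sum_i\E\Big[g\prod_{j<i}\widetilde\chi_j\cdot(\chi_i-\widetilde\chi_i)\cdot\prod_{j>i}\chi_j\Big]
=\sum_i\E\big[(\chi_i-\widetilde\chi_i)\,\alpha_i\beta_{i-1}\big].
\end{equation}
Since $|e_i|\le N$, $v_i\le N^2$ and $|\tau|N\le1$, Taylor expansion gives
\[
\chi_i-\widetilde\chi_i=\ii\tau e_i-\frac{\tau^2}2d_i+O(|\tau|^3N^3),\qquad d_i:=2e_iZ_i-e_i^2-v_i .
\]
On $B_i$, let $\hat\alpha_i,\hat\beta_i$ be the two complex coordinates of the center of $L_i$ that belong to our test. Set both to $0$ off $B_i$. They are functions of $L_i$, and on $B_i$ we have $|\alpha_i-\hat\alpha_i|\le\rho$ and $|\beta_{i-1}-\hat\beta_i|\le\rho$. Both $e_i$ and $d_i$ vanish off $B_i$.

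\emph{First-order terms.} The product $\hat\alpha_i\beta_{i-1}$ is a function of $(W_{i-1},L_i)$, and $(\alpha_i-\hat\alpha_i)\bar\beta_i$ is a function of $(W_i,L_i)$. Both are orthogonal to $e_i$ by Claim~\ref{clm:cell}. Subtracting them gives
\[
\E[e_i\alpha_i\beta_{i-1}]=\E\big[e_i(\alpha_i-\hat\alpha_i)(\beta_{i-1}-\bar\beta_i)\big].
\]
By Cauchy--Schwarz and Claim~\ref{clm:slow}, these terms contribute at most
\[
n|\tau|\cdot\rho\,\|e_i\|\,\|\beta_{i-1}-\bar\beta_i\|\le3N^4\rho=3N^{-3}
\]
to \eqref{eq:hybrid}.

\emph{Second-order terms.} Claim~\ref{clm:cell} gives $\E[d_i\mid L_i]=0$ and $\E|d_i|\le4$. Hence
\[
\E[d_i\alpha_i\beta_{i-1}]=\E[d_i(\alpha_i\beta_{i-1}-\hat\alpha_i\hat\beta_i)]=O(\rho).
\]
These terms contribute $O(n\tau^2\rho)=O(N^{-3})$.

\emph{Remainders.} These contribute $O(n|\tau|^3N^3)=O(N^9/\sqrt n)=O(N^{-4})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
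It remains to pass from tests to intervals. Let $h:\mathbb R\to[0,1]$ be $N$-Lipschitz. Extend $x\mapsto h(Nx)$ from $[-1,1]$ to a $2\pi$-periodic, $N^2$-Lipschitz function with values in $[0,1]$. By Fact~\ref{fct:jackson}, the extension is within $O(1/N)$ of a trigonometric polynomial of degree at most $N^3$. By Parseval and Cauchy--Schwarz, the absolute values of its coefficients sum to $O(N^{3/2})$. Claim~\ref{clm:orth} gives $\E[\widetilde S^2]=\E[S^2]=1$, so each of $S,\widetilde S$ leaves $[-N,N]$ with probability at most $N^{-2}$. Claim~\ref{clm:char} now yields
\[
\big|\E\big[\one_{A=\sigma}(h(S)-h(\widetilde S))\big]\big|=O(1/N).
\]
Choose such functions with $h_-\le\one_{\mathcal I}\le h_+$ that differ only within distance $1/N$ of the endpoints of $\mathcal I$. The atoms of $S$ have mass $O(n^{-1/2})$ and spacing $2/\sqrt n$. Thus $\E[h_+(S)-h_-(S)]=O(1/N)$, and the lemma follows.
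\end{proof}

\section{Decomposition of Information Cost}\label{sec:info}

In this section we prove Lemma~\ref{lem:extract}. On input $(X',Y')\sim\mu$, the protocol $\eta$ runs as follows, with a constant $\theta\in[0,1)$ chosen below.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\begin{enumerate}
\item The players publicly sample a uniform $J\in[n]$, and $X_{<J}$ and $Y_{>J}$ from their marginals. They set $(X_J,Y_J)=(X',Y')$.
\item Alice privately samples $X_{>J}$ given $Y_{>J}$. Bob privately samples $Y_{<J}$ given $X_{<J}$.
\item They run $\pi$ on $(X,Y)$. Alice appends $\lfloor a_J+\theta\rfloor\bmod4$ to the last message.
\item Bob computes $b_J$ and answers by the rule of Lemma~\ref{lem:round}.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
Alice knows $W_J$ as soon as she has generated $M_r$, and Bob knows $W_{J-1}$ once he receives it. So $\eta$ is an $r$-round protocol. Given $J$, the triple $(T,X,Y)$ has the same law as in $\pi$. By Lemma~\ref{lem:round}, the error averaged over a uniform $\theta$ is at most $\E[e_J^2]/2+\Pr[\neg F_J]=D_*/2+p_*$. Fix a $\theta$ that does at least as well.

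The variables $Y_{<i}$ and $X_i$ are independent given $(R,X_{<i},Y_{\ge i})$. Hence Bob learns from $M$ an amount of information equal to
\[
\frac1n\sum_iI(M:X_i\mid RX_{<i}Y_{\ge i})\le\frac1n\sum_iI(M:X_i\mid RX_{<i}Y)=\frac1nI(M:X\mid RY).
\]
Symmetrically, Alice learns at most $\frac1nI(M:Y\mid RX)$. The appended symbol is determined by Alice's input, $M$ and the public randomness. It tells her nothing and tells Bob at most two bits.
\end{proof}

\section{The Exact Communication Rate}\label{sec:rate}

In this section we prove Theorem~\ref{thm:rate}. Asymptotics are for $n\to\infty$ with all other parameters fixed. The function $\cR_r$ is finite because Alice can send her input, and convex because protocols can be mixed with a public coin. It is therefore continuous on $(0,1)$, and the theorem follows from Claims~\ref{clm:upper} and~\ref{clm:lower}.

\begin{claim}\label{clm:upper}
For every $D_0\in(0,D)$, we have $\limsup_n\CC_n/n\le\cR_r(D_0)$.
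\end{claim}

\begin{proof}
Let $\eta$ share $f$ with distortion $D_0$ in $r$ rounds. Choose its shares by least squares, and let $D'\le D_0$ be their mean squared error. Then $a+b$ and $f-a-b$ are uncorrelated, with mean zero and variances $1-D'$ and $D'$.

Run $\eta$ independently on all $n$ coordinates, in parallel. Alice appends the sum of her shares, rounded to an integer, using $O(\log n)$ bits. Bob adds the sum of his shares and outputs the sign. By the bivariate central limit theorem, the error tends to $\cE_\gamma(D')<\varepsilon$, where $\cE_\gamma(0):=0$.

We compress each round by the sampling method of \cite{BR11}. Fix $\zeta>0$ and consider round $k$, with joint message set $\mathcal M$. Let $P_1$ be the law of the message given the sender's input, the public randomness and the earlier messages. Let $P_2$ be the corresponding law given the receiver's input. At the true message, $\log(P_1/P_2)$ is a sum of $n$ i.i.d.\ terms with some mean $I_k$, and $\sum_kI_k=\IC(\eta)$. So it is at most $\ell:=n(I_k+\zeta)$ with probability $1-o(1)$.

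The players publicly draw $n|\mathcal M|$ independent uniform pairs $(m_j,u_j)\in\mathcal M\times[0,1]$. The sender picks the first $j$ with $u_j<P_1(m_j)$. Such a $j$ exists with probability at least $1-\exp(-n)$, and then $m_j\sim P_1$. The sender transmits a public random hash of $j$ of length $\lceil\ell+2\log n\rceil$. The receiver looks for this hash among the indices $j'$ with $u_{j'}<2^\ell P_2(m_{j'})$. These include $j$ with probability $1-o(1)$. Their expected number is at most $n2^\ell$, so a false match has probability at most $1/n$.

Thus the $r$ rounds are simulated up to total variation $o(1)$ with $n(\IC(\eta)+r\zeta)+O(\log n)$ bits. Fix the coins, let $\zeta\to0$, and take the infimum over $\eta$.
\end{proof}

For the lower bound, fix $D_0\in(D,1)$. For each $n$ take a protocol of length $\CC_n$ and error at most $\varepsilon$. By fixing its coins we may assume that it is deterministic. Apply Lemma~\ref{lem:gauss}(b) to it.

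\begin{claim}\label{clm:often}
We have $\liminf_n\Pr[V\le D_0]>0$.
\end{claim}

\begin{proof}
Suppose that $\Pr[V\le D_0]\to0$ along a subsequence. Put $U':=U+\sqrt{\max(0,V-D_0)}\,G'$. The laws of $(A,U'+\sqrt{D_0}\,G)$ and $(A,\widetilde S)$ are then at total variation distance $o(1)$. By Lemma~\ref{lem:gauss} and the central limit theorem for $S$, the variable $U'+\sqrt{D_0}\,G$ converges in law to a standard Gaussian. Dividing characteristic functions shows that $U'$ converges in law to $\sqrt{1-D_0}\,G$. Using Lemma~\ref{lem:gauss} again,
\[
\varepsilon\ge\Pr[AS<-\gamma]\ge\E\,Q\Big(\frac{|U'|+\gamma}{\sqrt{D_0}}\Big)-o(1)\longrightarrow\cE_\gamma(D_0)>\varepsilon ,
\]
a contradiction.
\end{proof}

\begin{claim}\label{clm:lower}
We have $\liminf_n\CC_n/n\ge\cR_r(D_0)$.
\end{claim}

\begin{proof}
Let $q$ be $\mu^n$ conditioned on $V\le D_0$. By Claim~\ref{clm:often}, $q\le O(1)\cdot\mu^n$ and $\Delta:=\KL(q\|\mu^n)=O(1)$. We work under $q$. Let $J$ be an independent uniform index, and put $\Omega_i:=(X_{<i},Y_{>i})$ and $\Omega:=(J,\Omega_J)$. We will show that $(X_J,Y_J,\Omega,M)$ is close in law to a run of a protocol for one copy.

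\emph{Distortion.} Fix $i$ and a value of $C_i$, and set undefined shares to $0$. Mark the numbers $a_i(x)$ and $-b_i(y)$ on the real line. Shrink to length $1$ every gap longer than $1$ between consecutive marks. Each sum $a_i(x)+b_i(y)$ either stays the same, or keeps its sign and shrinks to an absolute value that is still at least $1$. Its distance to each of $\pm1$ therefore does not grow. The new shares $a_i',b_i'$ satisfy $|a_i'+b_i'|\le|\cX|+|\cY|$. Consequently,
\begin{equation}\label{eq:dist}
\E_q[(Z_J-a'_J-b'_J)^2]\le\E_q[V]+O(p_*)\le D_0+o(1).
\end{equation}

\emph{Inputs.} The chain rule for divergence gives
\begin{equation}\label{eq:kl}
\sum_i\E_q\,\KL\big(q(X_i\mid X_{<i}Y)\,\big\|\,\mu(X_i\mid Y_i)\big)\le\Delta .
\end{equation}
By convexity, $I(X_J:\Omega\mid Y_J)\le\Delta/n$. Symmetrically, $I(Y_J:\Omega\mid X_J)\le\Delta/n$. The chain rule and convexity also give $\KL(q(X_JY_J)\|\mu)\le\Delta/n$.

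By Pinsker's inequality, $q(X_JY_J)\to\mu$. It then follows, again by Pinsker, that for each $(x,y)$ in the support of $\mu$ the law $q(\Omega\mid x,y)$ is within $o(1)$ of both $q(\Omega\mid x)$ and $q(\Omega\mid y)$. View the support as a bipartite graph, and follow paths in this fixed graph. For each connected component $\mathcal C$ we obtain one law $\nu_{\mathcal C}$ that is within $o(1)$ of $q(\Omega\mid x,y)$ for all edges $(x,y)$ of $\mathcal C$.

\emph{Messages.} For $0\le k\le r$, define
\[
\Gamma_k:=\sum_iH(X_i\mid Y_i\Omega_iM_{\le k})-H(X\mid YM_{\le k})
=\sum_iH(Y_i\mid X_i\Omega_iM_{\le k})-H(Y\mid XM_{\le k}).
\]
To see that the two expressions agree, note that their $i$th summands differ by
\[
H(X_{\le i}Y_{>i}\mid M_{\le k})-H(X_{<i}Y_{\ge i}\mid M_{\le k}).
\]
These differences telescope to $H(X\mid M_{\le k})-H(Y\mid M_{\le k})=H(X\mid YM_{\le k})-H(Y\mid XM_{\le k})$. The chain rule gives $\Gamma_k=\sum_iI(X_i:Y_{<i}\mid X_{<i}Y_{\ge i}M_{\le k})\ge0$, and \eqref{eq:kl} gives $\Gamma_0\le\Delta$.

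If Alice sends $M_k$, then $M_k$ is a function of $(X,M_{<k})$, so the second expression gives
\[
\Gamma_{k-1}-\Gamma_k=n\,I(M_k:Y_J\mid X_J\Omega M_{<k}).
\]
The first expression gives the symmetric identity for Bob's messages. Summing over $k$,
\begin{equation}\label{eq:markov}
\sum_{k\text{ odd}}I(M_k:Y_J\mid X_J\Omega M_{<k})+\sum_{k\text{ even}}I(M_k:X_J\mid Y_J\Omega M_{<k})\le\frac\Delta n .
\end{equation}
Comparing $k=0$ with $k=r$ in both expressions also gives
\begin{equation}\label{eq:info}
\begin{split}
n\big(I(M:X_J\mid Y_J\Omega)+I(M:Y_J\mid X_J\Omega)\big)&=I(M:X\mid Y)+I(M:Y\mid X)+2(\Gamma_0-\Gamma_r)\\
&\le\CC_n+2\Delta .
\end{split}
\end{equation}
Here we used that information cost is at most length under any input distribution.

\emph{The protocol.} Define $\eta$ over $\mu$ as follows. The public randomness consists of an independent sample from each $\nu_{\mathcal C}$. Both players know the component of their input, and they take its sample as $\Omega$. Alice draws her messages from $q(M_k\mid X_J\Omega M_{<k})$, and Bob draws his from $q(M_k\mid Y_J\Omega M_{<k})$, with arbitrary choices where these laws are undefined. Their shares are $a_J'$ and $b_J'$.

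The left side of \eqref{eq:markov} equals $\E_q\KL\big(q(M\mid X_JY_J\Omega)\,\|\,\eta(M\mid X_JY_J\Omega)\big)$. Together with the bounds on the inputs, this shows that the laws of $(X_J,Y_J,\Omega,M)$ under $q$ and under $\eta$ are at total variation distance $o(1)$. The unused public samples do not affect the information cost. So Fact~\ref{fct:cont} and \eqref{eq:info} give $\IC(\eta)\le\CC_n/n+o(1)$. Since $a'_J+b'_J$ is bounded, \eqref{eq:dist} shows that $\eta$ has distortion $D_0+o(1)$. Continuity of $\cR_r$ finishes the proof.
\end{proof}

\section{Tightness of the Error Tradeoff}

The next proposition limits any improvement of Theorem~\ref{thm:main}. For $\gamma=0$, its error threshold differs from $\Lambda_0(D)$ only by the prefactor $D$.

\begin{proposition}\label{prop:tight}
Let $\gamma,K\ge0$, $D\in(0,1)$ and $\zeta>0$. There are $f,\mu$ with $\E_\mu[f]=0$ and an odd $r$ such that the following holds for infinitely many $n$. Some $r$-round protocol $\pi$ computes $\GapMAJ_{n,\gamma}\circ f^n$ over $\mu^n$ with error at most $Q\big(\gamma+\sqrt{(1-D)/D}\big)+\zeta$, while every protocol $\eta$ for $f$ with $\IC(\eta)\le\IC(\pi)/n+K$ has error at least $D/2-\zeta$.
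\end{proposition}

\begin{proof}
Let $f(x,y)=(-1)^{x\cdot y}$, where $x$ is uniform in $\mathbb F_2^m$ and $y$ is an independent uniform nonzero vector.

\emph{One copy.} Consider any protocol $\eta$ for $f$. Given $T$, the inputs are independent, with laws $p_T$ and $q_T$, and so $\IC(\eta)=I(T:X)+I(T:Y)$. Put
\[
j:=\max\big(0,\lceil\log(2^mp_T(X))\rceil\big),\qquad k:=\max\big(0,\lceil\log(2^mq_T(Y))\rceil\big).
\]
The two logarithms have means $I(T:X)$ and at most $I(T:Y)+1$. Their negative parts have mean at most $1$, because $u\log(1/u)\le1$. Hence $\E[j+k]\le\IC(\eta)+5$.

Fix $T$ and the values of $j,k\in\{0,\dots,m\}$. The corresponding restrictions of $p_T$ and $q_T$ have $\ell_2$ norms at most $2^{(j-m)/2}$ and $2^{(k-m)/2}$. The matrix of $f$ has operator norm $2^{m/2}$. So these inputs contribute at most $2^{(j+k-m)/2}$ to $\E[Af\mid T]$. Use this bound when $j+k\le m-\sqrt m$, and Markov's inequality otherwise. We obtain
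\begin{equation}\label{eq:ip}
1-2\Pr[A\ne f]\le(m+1)^22^{-\sqrt m/2}+\frac{\IC(\eta)+5}{m-\sqrt m}.
\end{equation}

\emph{Many copies.} We stop a random walk at a square-root boundary, a classical device (see, e.g., \cite{BF64}). Let $\lambda:=\sqrt{(1-D)/D}$ and $\Sigma_t:=\sum_{i\le t}Z_i$, and let $n$ be a multiple of $s$. Alice sends her inputs in $s$ equal batches. After each batch but the last, Bob says whether to stop. They stop at the first batch boundary $\nu$ with $|\Sigma_\nu|\ge\lambda\sqrt{n-\nu}$, and Bob outputs the sign of $\Sigma_\nu$. This uses $r=2s-1$ rounds, and $\IC(\pi)\le m\,\E[\nu]+s$.

If $\nu=n$, the answer is correct. Otherwise, an error requires the remaining $n-\nu\ge n/s$ signs to sum to at least $(\lambda+\gamma)\sqrt{n-\nu}$ in the opposite direction. The error is therefore at most $Q(\lambda+\gamma)+o(1)$ as $n\to\infty$.

Let $\Sigma^*$ be the largest absolute value of a batch sum. Summing fourth moments gives $\E[(\Sigma^*)^2]\le n\sqrt{3/s}$. The walk had not crossed at the previous boundary, so $|\Sigma_\nu|\le\lambda\sqrt{n-\nu+n/s}+\Sigma^*$. Optional stopping gives $\E[\Sigma_\nu^2]=\E[\nu]$. Thus $u:=\E[\nu]/n$ satisfies
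\[
\sqrt u\le\lambda\sqrt{1-u+1/s}+(3/s)^{1/4}.
\]
For large $s$ this forces $u\le\lambda^2/(1+\lambda^2)+\zeta=1-D+\zeta$. Hence $\IC(\pi)/n\le m(1-D+\zeta)+1$. Now take $m$ large in \eqref{eq:ip}.
\end{proof}

As $D\to1$, the threshold $Q(\gamma+\sqrt{(1-D)/D})$ equals $Q(\gamma)-(1+o(1))\varphi(\gamma)\sqrt{1-D}$. As $D\to0$, it equals $\exp(-(1+o(1))/(2D))$. This proves the optimality statements made after Corollary~\ref{cor:main}.

\section{Discussion}

\paragraph{Comparison with \cite{SY26,Saw26a,Wang26}.} Our argument departs from the earlier round-preserving proofs in two ways.
\begin{enumerate}
\item They have Alice send a list of rounded conditional means for each possible answer of Bob. Here the conditional expectations serve only to define two shares. Alice sends two extra bits, and Bob's answer need not be smoothed.
\item They track the conditional variance of the sum. Lemma~\ref{lem:gauss} describes the joint law of the sum and the answer, which is what gives access to small advantages and small errors.
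\end{enumerate}

\paragraph{Limitations.} We have not optimized the exponent $1/26$, and Theorem~\ref{thm:main} says nothing about advantages as small as $n^{-1/2}$. At intermediate error rates, Theorem~\ref{thm:main} and Proposition~\ref{prop:tight} do not match. The proposition uses several rounds, so a better tradeoff may hold for one-way protocols. Finally, Theorem~\ref{thm:main} is uniform in $f$, $\mu$ and $r$, whereas the speed of convergence in Theorem~\ref{thm:rate} may depend on all three.

\end{document}
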